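# Estimating the Spectral Density of a Bounded Positive-Semidefinite Matrix Takes $n^{2-\Theta(\epsilon)}$ Entry Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many entries of an $n\times n$ matrix $0\preceq\mathbf A\preceq\mathbf I$ must be read to learn the distribution of its eigenvalues. For small Wasserstein error $\epsilon$, the answer is $n^{2-\Theta(\epsilon)}$ up to polylogarithmic factors, even for adaptive algorithms.

More generally, suppose that $d\ge 2$ spectral moments determine a fixed continuous statistic of the spectrum with error below a fixed $\epsilon$, while $d-1$ moments leave error above $\epsilon$. Then estimating the statistic takes $\widetilde\Theta(n^{2-4/d})$ queries on *flat* matrices, those whose off-diagonal entries have magnitude at most $(\log n)/\sqrt n$. Without flatness, the complexity is $\widetilde\Theta(n)$ for $d\le4$, and lies between $\widetilde\Omega(n^{2-4/d})$ and $O(n^{2-2/d})$ for $d\ge5$.

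# Chapter 1. Introduction

Many quantities attached to a large positive semidefinite (psd) matrix depend on all of its eigenvalues. For example, fitting a Gaussian process requires the log-determinant of a regularized kernel matrix,
$$\log\det\mathbf A=\sum_{i=1}^n\log\lambda_i(\mathbf A).$$
Each entry of such a matrix costs a kernel evaluation, so we would like to read far fewer than $n^2$ of them.

Tian [Tia26] showed that $O(n)$ entries of a psd matrix suffice to draw a length-squared sample, and to estimate $\|\mathbf A\|_F^2=\sum_i\lambda_i^2$ to constant relative error; see also [BEMT26]. The same work approximates every eigenvalue to within $\epsilon\|\mathbf A\|_F$ from $\widetilde O(n/\epsilon^2)$ entries. That guarantee locates at most $1/\epsilon^2$ outlying eigenvalues. About the bulk of the spectrum, these results give the second moment and nothing finer. This leads us to ask: *how much of the spectrum can be learned from a given number of entries?*

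## 1.1 Our Results

We consider the class $\mathcal M_n$ of symmetric $n\times n$ matrices with $0\preceq\mathbf A\preceq\mathbf I$. Any symmetric matrix with a known norm bound can be shifted and scaled into this class. The *spectral density* $s_{\mathbf A}$ is the uniform distribution on the $n$ eigenvalues of $\mathbf A$.

Our first result (Theorem 8) concerns estimating $s_{\mathbf A}$ to Wasserstein error $\epsilon$. For $\epsilon$ below an absolute constant,
$$O(n^{2-c\epsilon}/\epsilon^2)\text{ queries suffice, and }\ \Omega(n^{2-C\epsilon}/\log^{24}n)\text{ are necessary,}$$
where $c,C>0$ are absolute constants. For fixed $\epsilon$, the algorithm also runs in time $O(n^{2-c\epsilon})$. The lower bound holds for all randomized adaptive algorithms.

We then consider an arbitrary continuous statistic $\Phi(s_{\mathbf A})$. The error that remains once $m$ moments are known exactly is
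$$\omega_m(\Phi):=\tfrac12\max\big\{|\Phi(\mu)-\Phi(\nu)| : \mu,\nu\text{ on }[0,1]\text{ have the same first }m\text{ moments}\big\}.$$
For a spectral sum $\frac1n\operatorname{tr}f(\mathbf A)$, this is the error of the best uniform approximation to $f$ by a polynomial of degree $m$.

Call $\mathbf A\in\mathcal M_n$ *flat* if $|\mathbf A_{ik}|\le(\log n)/\sqrt n$ for all $i\ne k$. The root-mean-square entry of any matrix in $\mathcal M_n$ is at most $1/\sqrt n$, and matrices with Haar-random eigenvectors are flat with high probability. Table 1.1 summarizes Theorem 7.

| Moments needed | Flat matrices | All of $\mathcal M_n$ |
|---|---|---|
| $d=2$ | $\widetilde\Theta(1)$ | $\widetilde\Theta(n)$ |
| $d=3$ | $\widetilde\Theta(n^{2/3})$ | $\widetilde\Theta(n)$ |
| $d=4$ | $\widetilde\Theta(n)$ | $\widetilde\Theta(n)$ |
| $d\ge5$ | $\widetilde\Theta(n^{2-4/d})$ | $\widetilde\Omega(n^{2-4/d})$ and $O(n^{2-2/d})$ |

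Table 1.1: Query complexity of estimating $\Phi(s_{\mathbf A})$ to within $\epsilon$, for fixed $\Phi$ and fixed $\epsilon$ with $\omega_d(\Phi)<\epsilon<\omega_{d-1}(\Phi)$. Tildes hide polylogarithmic factors in $n$.

On flat matrices, this gives the exponent of every continuous spectral statistic at every accuracy other than the thresholds $\omega_m(\Phi)$. On all of $\mathcal M_n$, it shows that the near-linear budget of [Tia26] reveals exactly four moments. We do not close the gap in the last cell of the table.

As an application, suppose $\mathbf I\preceq\mathbf A\preceq\kappa\mathbf I$, with $\kappa\ge2$ and a small $\epsilon$ both fixed. Then estimating $\log\det\mathbf A$ to within $\epsilon n$ takes $n^{2-\Theta(1/(\sqrt\kappa\log(1/\epsilon)))}$ queries (Theorem 9).

## 1.2 Outline

Chapter 2 fixes notation and reviews earlier work. Chapter 3 gives algorithms for estimating moments. Chapter 4 contains the main technical result, a lower bound for adaptive algorithms. Chapter 5 combines the two, and Chapter 6 lists open questions.

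# Chapter 2. Background

## 2.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|X\|_{L^q}=(\mathbb E|X|^q)^{1/q}$ for a random variable $X$. The letters $c,C$ denote positive absolute constants that may change from line to line. We assume throughout that $n$ is sufficiently large.

An algorithm may choose each query based on previous answers, and must succeed with probability at least $2/3$ on every valid input. Our algorithms succeed with probability $0.9$, so Markov's inequality turns their expected query bounds into worst-case bounds.

### Moments and Wasserstein Distance

All spectral distributions are supported on $[0,1]$. We write $M_j(\mu)=\int x^j\,d\mu$, so that $M_j(s_{\mathbf A})=\frac1n\operatorname{tr}\mathbf A^j$. The Wasserstein-1 distance $W_1$ makes the set of these distributions compact, and it satisfies
$$W_1(s_{\mathbf A},s_{\mathbf B})=\tfrac1n\sum_i|\lambda_i(\mathbf A)-\lambda_i(\mathbf B)|.$$
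A *continuous statistic* is a real function of a distribution that is continuous in $W_1$.

**Fact 1** ([KV17], Propositions 1 and 2, rescaled).

(a) $W_1(\mu,\nu)\le C/m+C3^m\sqrt m\,\max_{j\le m}|M_j(\mu)-M_j(\nu)|$.

(b) For every even $k$, there are $\mu,\nu$ with the same first $k-2$ moments and $W_1(\mu,\nu)>1/(4k)$.

The next fact is the duality between moment matching and approximation [LNS99, WY16].

**Fact 2.** Let $f$ be continuous on $[0,1]$, and let $\Phi(\mu)=\int f\,d\mu$. Then
$$\omega_m(\Phi)=E_m(f):=\min_{\deg p\le m}\ \max_{x\in[0,1]}|f(x)-p(x)|.$$

### Probabilistic Inequalities

**Fact 3** (Burkholder and Doob; see [Bur88]). If $(Z_t)$ is a martingale with $Z_0=0$ and $q\ge2$, then
$$\big\|\max_t|Z_t|\big\|_{L^q}\le q\,\Big\|\Big(\sum_t(Z_t-Z_{t-1})^2\Big)^{1/2}\Big\|_{L^q}.$$

**Fact 4.** There is an absolute constant $C_0$ such that each statement below holds with probability at least $1-n^{-5}$.

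(a) If $\mathbf D\in\mathcal M_n$ is fixed and $\mathbf O$ is Haar orthogonal, every entry of $\mathbf{ODO}^\top-\frac{\operatorname{tr}\mathbf D}{n}\mathbf I$ has magnitude at most $C_0\sqrt{(\log n)/n}$.

(b) If $\mathbf u$ is uniform on the unit sphere of an $h$-dimensional subspace of $\mathbb R^n$, then $\|\mathbf u\|_\infty^2\le C_0(\log n)/h$.

(c) Let $\mathbf W$ be symmetric with zero diagonal. Suppose its entries above the diagonal are independent, and each is a centered average of $K$ independent $\pm1$ variables. Then $\|\mathbf W\|\le C_0\sqrt{n/K}$, and every entry has magnitude at most $C_0\sqrt{(\log n)/K}$.

Parts (a) and (b) follow from concentration on the sphere. For (a), apply it to the quadratic form at $\mathbf e_i$ and at $(\mathbf e_i\pm\mathbf e_k)/\sqrt2$. Part (c) is the standard bound for subgaussian matrices. See [Ver18, Chapters 4 and 5].

**Fact 5.** Let $\mathbf\Pi$ be an orthogonal projection of rank $h$, and let $\mathbf u$ be uniform on the unit sphere of its range. For symmetric $\mathbf H$ and $j\ge1$,
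$$\|\mathbf u^\top\mathbf H\mathbf u\|_{L^j}\le\big(|\operatorname{tr}(\mathbf{\Pi H})|+2j\|\mathbf H\|_F\big)/h.$$

To see this, write $\mathbf g\sim N(0,\mathbf\Pi)$ as $\|\mathbf g\|\mathbf u$ with independent factors. The $L^j$ norm of $\|\mathbf g\|^2$ is at least $h$. By Gaussian hypercontractivity [Jan97, Chapter 5], the $L^j$ norm of $\mathbf g^\top\mathbf H\mathbf g-\operatorname{tr}(\mathbf{\Pi H})$ is at most $2j\|\mathbf H\|_F$.

## 2.2 Sublinear Spectrum Approximation

The eigenvalue algorithms of [BDD+22, SW24, Tia26] have additive error $\epsilon\|\mathbf A\|_F$. On $\mathcal M_n$ the Frobenius norm can be as large as $\sqrt n$, so their bounds become quadratic before they say anything about $s_{\mathbf A}$.

Standard spectral density algorithms use matrix-vector products, and so read all of a dense matrix. Sublinear algorithms are known for normalized adjacency matrices, given the ability to sample neighbors [CKSV18, BKM22]. Khetan and Oh [KO19] estimate spectra from randomly observed entries, with guarantees that depend on rank and incoherence.

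The entry-query lower bounds for Schatten norms in [BLWZ19, BCJ20] concern non-adaptive algorithms. In the matrix-vector model, polynomial degree is known to govern the cost of spectral sums and spectral densities [DEM26, MMS+26]. We are not aware of an earlier characterization of this kind for entry queries.

## 2.3 Techniques for Spectrum Estimation

### Cycle Estimators

Estimating $\operatorname{tr}\mathbf A^j$ by summing over cycles in a small sketch is due to Li, Nguyen, and Woodruff [LNW14], and was developed by Kong and Valiant [KV17]. The exponent $2-4/j$ appears in [LNW14] for Gaussian sketches, which depend on every entry of the input. Algorithm 1 is a coordinate-sampling version of their estimator.

### Length-Squared and Precision Sampling

Length-squared sampling [FKV04] gives a one-query unbiased estimate of an inner product. Precision sampling [AKO11] estimates a sum from estimates of its terms at random precisions. Algorithm 2 combines the two.

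### Moment Matching

Lower bounds from priors with matching moments are classical [LNS99, WY16]. Closest to our construction is the work of Yang [Yan26], who uses matched moments, random singular vectors, and added noise to prove nearly quadratic lower bounds for linear sketches of Schatten norms. A linear sketch is fixed before the input is seen. Nearly quadratic lower bounds are also known for quantum spectrum estimation [FOW26].

### Fourier Growth of Decision Trees

Our tool for adaptivity, Lemma 4, is a weighted relative of the Fourier growth bounds in [Tal20, SSW21]. A martingale induction on the degree appears in [GTW21]. Those bounds depend on the total number of monomials that an algorithm can see, which is too crude for our purpose. Lemma 4 depends on their total squared weight. We compute that weight with the two-replica identity used for low-degree likelihood ratios [KWB19].

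# Chapter 3. Fast Moment Estimation

We begin with an estimator for the trace of a product. It reads one random submatrix of each factor.

**Algorithm 1: Cycle Estimator**

**Input:** matrices $\mathbf G_1,\dots,\mathbf G_\ell\in\mathbb R^{n\times n}$, sampling rate $\rho\in[1/n,1]$.

1. Draw independent diagonal matrices $\mathbf P_1,\dots,\mathbf P_\ell$. Each diagonal entry is independently $1/\rho$ with probability $\rho$, and $0$ otherwise.
2. Return $T=\frac1n\operatorname{tr}(\mathbf P_1\mathbf G_1\cdots\mathbf P_\ell\mathbf G_\ell)$.

The algorithm needs $O(\ell\rho^2n^2)$ entries in expectation.

**Lemma 1.** *Suppose that each $\mathbf G_t$ has norm at most $1$ and squared entries at most $\beta$. Then $\mathbb ET=\frac1n\operatorname{tr}(\mathbf G_1\cdots\mathbf G_\ell)$, and*
$$\operatorname{Var}T\le\frac{2^\ell}{n}\max\big\{\beta\rho^{-\ell},\ \rho^{-\ell/2}\big\}.$$

*Proof.* Write $\mathbf P_t=\mathbf I+\mathbf\Delta_t$ and expand. There is one term for each set $J\subseteq[\ell]$ of positions at which $\mathbf\Delta_t$ is chosen. The empty set gives the mean. The other terms have mean zero and are uncorrelated.

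The term for $J=\{t_1<\dots<t_r\}$ is $\frac1n\operatorname{tr}(\mathbf\Delta_{t_1}\mathbf C_1\cdots\mathbf\Delta_{t_r}\mathbf C_r)$, where each $\mathbf C_a$ is a product of cyclically consecutive factors $\mathbf G_t$. Let $\mathbf B_a$ be the entrywise square of $\mathbf C_a$. The second moment of the term is
$$\frac{(1/\rho-1)^r}{n^2}\operatorname{tr}(\mathbf B_1\cdots\mathbf B_r).$$
Since $\|\mathbf C_a\|\le1$, each $\mathbf B_a$ is nonnegative with row sums at most $1$. Hence the trace is at most $n$, which suffices when $r\le\ell/2$.

If $r>\ell/2$, some $\mathbf C_a$ consists of a single factor, so the entries of $\mathbf B_a$ are at most $\beta$. The entries of the cyclic product of the remaining matrices sum to at most $n$. Thus the trace is at most $\beta n$. Summing over $J$ gives the bound. □

**Theorem 2.** *Let $\delta\in(0,1)$. With probability at least $0.9$, the first $m$ moments of $s_{\mathbf A}$ can all be estimated to within $\delta$ at the following expected cost.*

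*(a) If $\mathbf A\in\mathcal M_n$ and $\delta^2n\ge80^m$, the cost is $O\big(m^2n^2(\delta^2n)^{-2/m}\big)$ queries and arithmetic operations.*

*(b) If $\mathbf A$ is flat, and $m\ge2$ and $\delta$ are fixed, the cost is $O(n^{2-4/m}\log^6n)$ queries.*

*Proof.* For (a), set $\rho=80(\delta^2n)^{-1/m}$. For each $j\le m$, consider Algorithm 1 with $j$ copies of $\mathbf A$. To avoid multiplying matrices, let $\mathbf g$ have entries $\pm\sqrt{(\mathbf P_1)_{ii}}$ with independent uniform signs, and return
$$T'=\tfrac1n\mathbf g^\top\mathbf H\mathbf g,\qquad\mathbf H=\mathbf A\mathbf P_2\mathbf A\cdots\mathbf P_j\mathbf A.$$
Computing $T'$ takes $j$ products of a sampled submatrix with a vector, at expected cost $O(j\rho^2n^2)$.

We have $T'-T=\frac1n\sum_{i\ne k}g_ig_k\mathbf H_{ik}$, whose second moment is at most $2\,\mathbb E\|\mathbf H\|_F^2/n^2$. For any fixed $\mathbf Z$,
$$\mathbb E\|\mathbf Z\mathbf P_t\mathbf A\|_F^2\le\mathbb E\|\mathbf Z\mathbf P_t\|_F^2=\|\mathbf Z\|_F^2/\rho,$$
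so $\mathbb E\|\mathbf H\|_F^2\le n\rho^{-(j-1)}$. Combining this with Lemma 1 for $\beta=1$,
$$\mathbb E\big(T'-M_j(s_{\mathbf A})\big)^2\le\frac{2^{m+2}}{n\rho^m}\le\frac{\delta^2}{10m}.$$
Chebyshev's inequality and a union bound prove (a).

For (b), write $\mathbf A=\mathbf D+\mathbf N$, where $\mathbf D$ is the diagonal part. Both $\mathbf A$ and $\mathbf D$ lie in $\mathcal M_n$, so $\|\mathbf N\|\le1$. Expand $\operatorname{tr}\mathbf A^j$ into $2^j$ words, and set $\rho=n^{-2/m}\log^3n$.

After a cyclic rotation, a word containing $\mathbf N$ is a product of at most $m$ factors of the form $\mathbf D^a\mathbf N$. Each entry of such a factor costs at most two queries. Lemma 1 applies with $\beta=(\log^2n)/n$ and gives variance at most $2^m/\log^3n$. For the remaining word $\mathbf D^j$, Lemma 1 with $\ell=\beta=1$ gives variance at most $2/\log^3n$. The number of words is constant, so the total error tends to zero in probability. □

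The exponent in (a) cannot be improved without adaptivity. For $d\ge3$, let $\mathbf C$ be the signed adjacency matrix of $n/d$ disjoint $d$-cycles on randomly labeled vertices, and let $\mathbf A=(2\mathbf I+\mathbf C)/4$. Choose the signs at random, subject to every cycle having product $+1$ or to every cycle having product $-1$. The two cases differ by $4^{1-d}$ in $M_d$, and they look alike unless some cycle is read in full. A fixed set of $Q$ pairs contains at most $(2Q)^{d/2}$ closed walks of length $d$, so a full cycle is read with probability $O(Q^{d/2}/n^{d-1})$.

## 3.1 Four Moments from Nearly Linear Queries

The preceding example shows that non-adaptive algorithms need $\Omega(n^{3/2})$ queries for the fourth moment. Length-squared sampling brings this down to $\widetilde O(n)$.

**Algorithm 2: One Trial for the First Four Moments**

**Input:** $\mathbf A\in\mathcal M_n$, accuracy $\delta\in(0,1/2]$.

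1. Choose $i$ uniformly and read $\mathbf x=\mathbf A_{*,i}$. If $\mathbf x=0$, return four zeros. Otherwise let $p_k=x_k^2/\|\mathbf x\|^2$, and write $\mathbf y=\mathbf{Ax}$ (not computed).
2. Set $Z_1=\mathbf A_{ii}$ and $Z_2=\|\mathbf x\|^2$.
3. Sample $k\sim p$, read row $k$, and set $Z_3=\|\mathbf x\|^2y_k/x_k$.
4. For each $v\in[n]$, draw $U_v$ uniformly from $(0,1)$. Let $\widehat y_v$ be a median-of-means estimate from $O((\log n)/(\delta^2U_v))$ independent copies of $\|\mathbf x\|^2\mathbf A_{vk}/x_k$, with $k\sim p$. If this number exceeds $n$, compute $y_v$ exactly instead.
5. Set $Z_4=\#\{v:|\widehat y_v|\ge\sqrt{U_v}\}$, and return $Z_1,\dots,Z_4$.

**Theorem 3.** *For every $\mathbf A\in\mathcal M_n$, the first four moments of $s_{\mathbf A}$ can be estimated to within $\delta$, with probability at least $0.9$, using $O(n\log^2n/\delta^4)$ queries in expectation.*

*Proof.* We may assume $\delta\ge1/n$, since otherwise we can read the whole matrix. We average $C/\delta^2$ independent trials.

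Conditioned on $i$, the variables $Z_1,Z_2,Z_3$ have means $\mathbf A_{ii},(\mathbf A^2)_{ii},(\mathbf A^3)_{ii}$. Their second moments are at most $1$; for $Z_3$, the bound is $\|\mathbf x\|^2\|\mathbf y\|^2\le1$.

Each sample in Step 4 has mean $y_v$ and second moment at most $\|\mathbf x\|^2\|\mathbf A_{v,*}\|^2\le1$. So $|\widehat y_v-y_v|\le\delta\sqrt{U_v}$ except with probability $n^{-5}$. With probability $1-o(1)$ this holds for all $v$ in all trials, and then
$$Z^-\le Z_4\le Z^+,\qquad Z^\pm:=\#\{v:|y_v|\ge(1\mp\delta)\sqrt{U_v}\}.$$
Conditioned on $i$, each of $Z^\pm$ is a sum of independent indicators with mean $(1\pm O(\delta))\|\mathbf y\|^2$. Since $\|\mathbf y\|^2=(\mathbf A^4)_{ii}\le1$, both have second moment $O(1)$. Chebyshev's inequality now gives error $O(\delta)$ for all four averages, and we rescale $\delta$.

Finally, Steps 1–3 use at most $2n$ queries. The expected cost of each $v$ in Step 4 is
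$$\mathbb E\min\{n,\ C(\log n)/(\delta^2U_v)\}=O(\log^2n/\delta^2).\qquad\square$$

# Chapter 4. A Lower Bound for Adaptive Queries

In this chapter, we show that any two spectra with $m$ matching moments can be hidden from an algorithm that makes somewhat fewer than $n^{2-4/(m+1)}$ queries.

We take random eigenvectors, add a small amount of noise, and change the distribution of one eigenvalue at a time. The likelihood of a transcript is a polynomial in that eigenvalue, and moment matching cancels its terms of degree at most $m$. The difficulty is to bound the higher terms, because the queried positions depend on the noise. The following lemma shows that this dependence costs only a logarithmic factor per degree.

**Lemma 4.** *Let $\psi_1,\dots,\psi_N$ be independent mean-zero variables in $[-1,1]$, with $N\ge2$, and write $\psi^F=\prod_{c\in F}\psi_c$. A deterministic procedure reads the variables with distinct indices $c_1,\dots,c_T$, choosing each index from the values already seen. Let $S=\{c_1,\dots,c_T\}$.*

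*Let $j\ge1$, and let $(w_F)$ be fixed real coefficients indexed by the $j$-element subsets of $[N]$. If $\sum_{F\subseteq S}w_F^2\le V$ for every possible outcome, then*
$$\mathbb E\Big|\sum_{F\subseteq S}w_F\psi^F\Big|\le(13\log_2N)^j\sqrt V.$$

*Proof.* Assume $j\le N$ and $V>0$. Coefficients with $|w_F|>\sqrt V$ never appear in the sum. Coefficients with $|w_F|<\sqrt VN^{-j}$ contribute at most $\sqrt V$ in total. Set both kinds to zero.

Let $S_t=\{c_1,\dots,c_t\}$. For $G\subseteq[N]$ with $|G|\le j$, define
$$Z_t(G)=\sum_Fw_{F\cup G}\,\psi^F,\qquad V_t(G)=\sum_Fw_{F\cup G}^2,\qquad R(G)=\max_{0\le t\le T}\frac{|Z_t(G)|}{\sqrt{V_t(G)}}.$$
Here the sums are over $F\subseteq S_t\setminus G$ of size $j-|G|$, and $0/0=0$. Put $q=4\log_2N$. We prove by downward induction on $|G|$ that
$$\|R(G)\|_{L^q}\le(3q)^{j-|G|}.\tag{4.1}$$

If $|G|=j$, then $R(G)\le1$. Suppose $|G|<j$, so that $Z_0(G)=V_0(G)=0$. Neither quantity changes at a step with $c_t\in G$. At any other step,
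$$Z_t(G)-Z_{t-1}(G)=\psi_{c_t}Z_{t-1}(G\cup\{c_t\}),\qquad V_t(G)-V_{t-1}(G)=V_{t-1}(G\cup\{c_t\}).$$
Thus $Z_t(G)$ is a martingale. The sequence $V_t(G)$ is nondecreasing, and $V_t(G)$ is determined before $\psi_{c_t}$ is read. With $R^*=\max_{c\notin G}R(G\cup\{c\})$, we have
$$(Z_t(G)-Z_{t-1}(G))^2\le(R^*)^2\,(V_t(G)-V_{t-1}(G)).$$

For $v>0$, let $Z^v_t$ be the martingale that keeps only the increments of $Z_t(G)$ at steps where $V_t(G)\le v$. Its squared increments sum to at most $v(R^*)^2$. By Fact 3,
$$\big\|\max_t|Z_t^v|\big\|_{L^q}\le q\sqrt v\,\|R^*\|_{L^q}.$$

Every nonzero value of $V_t(G)$ lies in $[VN^{-2j},VN^j]$. This range is covered by at most $3j\log_2N+2\le N^3$ intervals $(v/2,v]$. When $V_t(G)$ lies in such an interval, $Z_t(G)=Z^v_t$. Therefore
$$\mathbb E\,R(G)^q\le\sum_v(2/v)^{q/2}\,\mathbb E\max_t|Z_t^v|^q\le N^3(\sqrt2q)^q\,\mathbb E(R^*)^q.$$
Moreover, $\mathbb E(R^*)^q\le N\max_{c\notin G}\mathbb E\,R(G\cup\{c\})^q$. Since $N^4=2^q$ and $2\sqrt2<3$, this proves (4.1).

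Taking $G=\emptyset$ gives $\mathbb E|Z_T(\emptyset)|\le(12\log_2N)^j\sqrt V$. Restoring the small coefficients adds at most $\sqrt V$. □

To apply Lemma 4, we only need an estimate for each *fixed* set of queries. For a pair $e=\{i,k\}$ of distinct indices, write $u_e=u_iu_k$.

**Lemma 5.** *Let $\mathbf\Pi$ be an orthogonal projection of rank $h$ whose off-diagonal entries have magnitude at most $C_0\sqrt{(\log n)/n}$. Let $\mathbf u,\mathbf v$ be independent and uniform on the unit sphere of its range, each conditioned on the event in Fact 4(b). For every set $\mathcal E$ of at most $Q$ pairs and every integer $j\ge1$,*
$$\mathbb E\Big|\sum_{e\in\mathcal E}u_ev_e\Big|^j\le\Big(\frac{Cj\sqrt Q\log n}{h^2}\Big)^j.$$

*Proof.* Each conditioning event has probability at least $1/2$. At the cost of a factor $4$, we may take $\mathbf u,\mathbf v$ unconditioned and restrict the expectation to the event $\|\mathbf v\|_\infty^2\le C_0(\log n)/h$.

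For a symmetric matrix $\mathbf B$, let $\mathbf B_{\mathcal E}$ keep the entries indexed by pairs in $\mathcal E$ and set the others to zero. Put $\mathbf H=(\mathbf{vv}^\top)_{\mathcal E}$. The sum in the lemma equals $\frac12\mathbf u^\top\mathbf H\mathbf u$, and
$$\|\mathbf H\|_F\le C\sqrt Q\,(\log n)/h,\qquad\operatorname{tr}(\mathbf{\Pi H})=\mathbf v^\top\mathbf\Pi_{\mathcal E}\mathbf v.$$
Apply Fact 5 to $\mathbf u$ with $\mathbf v$ fixed, and then take the $L^j$ norm over $\mathbf v$. This bounds the $L^j$ norm of the sum by
$$\frac1h\|\mathbf v^\top\mathbf\Pi_{\mathcal E}\mathbf v\|_{L^j}+\frac{Cj\sqrt Q\log n}{h^2}.$$

By assumption, $\|\mathbf\Pi_{\mathcal E}\|_F\le C\sqrt{Q(\log n)/n}$. Also, $\operatorname{tr}(\mathbf\Pi\mathbf\Pi_{\mathcal E})=\|\mathbf\Pi_{\mathcal E}\|_F^2\le\sqrt n\,\|\mathbf\Pi_{\mathcal E}\|_F$. A second application of Fact 5 gives
$$\|\mathbf v^\top\mathbf\Pi_{\mathcal E}\mathbf v\|_{L^j}\le Cj\sqrt{Q\log n}/h.\qquad\square$$

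We now define the hard inputs. The noise is built from coin flips, which makes the likelihood ratio multilinear.

**Definition 1.** Let $L=\log n$, $r=n-\lceil n/L^2\rceil$, and $K=\lceil nL^4\rceil$. Let $\tau=C_1/L^2$ for a sufficiently large absolute constant $C_1$. Given a distribution $\mu$ on $[0,1]$, construct $\mathbf A_\mu$ as follows.

1. Draw $\theta_1,\dots,\theta_r$ independently from $\mu$. Let $\mathbf u_1,\dots,\mathbf u_r$ be columns of an independent Haar orthogonal matrix, and put $\mathbf X=\sum_a\theta_a\mathbf u_a\mathbf u_a^\top$.
2. For each pair $e=\{i,k\}$, flip $K$ independent $\pm1$ coins with mean $\mathbf X_{ik}$. Let $\mathbf Y_{ik}=\mathbf Y_{ki}$ be their average. Set $\mathbf Y_{ii}=M_1(\mu)$.
3. Put $\mathbf A_\mu=(\mathbf Y+\tau\mathbf I)/(1+2\tau)$.

**Theorem 6.** *Let $m\ge1$, and let $\mu,\nu$ be distributions on $[0,1]$ with the same first $m$ moments. The following hold uniformly in $m,\mu,\nu$ as $n\to\infty$.*

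*(a) With probability $1-o(1)$, the matrix $\mathbf A_\mu$ lies in $\mathcal M_n$, is flat, and satisfies $W_1(s_{\mathbf A_\mu},\mu)=O(1/\log^2n)$. The same holds for $\nu$.*

*(b) If a randomized adaptive algorithm makes*
$$Q\le\frac{n^{2-4/(m+1)}}{\log^{24}n}$$
*queries, then its outputs on $\mathbf A_\mu$ and $\mathbf A_\nu$ are within $o(1)$ in total variation.*

*Proof.* We first prove (a). The empirical distribution of $\theta_1,\dots,\theta_r$ has expected $W_1$ distance at most $r^{-1/2}$ from $\mu$. Only $n-r$ eigenvalues of $\mathbf X$ remain, so $W_1(s_{\mathbf X},\mu)=O(L^{-2})$ with probability $1-o(1)$. In particular, $\frac1n\operatorname{tr}\mathbf X=M_1(\mu)+O(L^{-2})$.

By Fact 4(a) and (c), with probability $1-o(1)$ we then have $\|\mathbf Y-\mathbf X\|\le\tau$, and the off-diagonal entries of $\mathbf Y$ are $O(\sqrt{L/n})$. It follows that $\mathbf A_\mu\in\mathcal M_n$ is flat and that $\|\mathbf A_\mu-\mathbf X\|=O(\tau)$. Weyl's inequality completes the proof of (a).

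We turn to (b). By fixing its random bits, we may assume that the algorithm is deterministic. The diagonal is the same known constant under both distributions, so we may assume that it queries exactly $Q$ distinct off-diagonal pairs. We strengthen the algorithm by revealing all $K$ coins of each queried pair.

*Changing one eigenvalue.* Consider hybrid inputs in which $\theta_1,\dots,\theta_a$ are drawn from $\nu$ and the others from $\mu$. It suffices to show that consecutive hybrids give transcripts within $o(1/n)$ in total variation.

Fix $a$, and condition on $(\theta_b,\mathbf u_b)$ for all $b\le r$ with $b\ne a$. Then
$$\mathbf X=\mathbf X^0+\theta\,\mathbf{uu}^\top,$$
where $\mathbf X^0\in\mathcal M_n$ is fixed and $\theta$ is drawn from $\mu$ or from $\nu$. Independently of $\theta$, the vector $\mathbf u$ is uniform on the unit sphere of the range of
$$\mathbf\Pi=\mathbf I-\sum_{b\le r,\ b\ne a}\mathbf u_b\mathbf u_b^\top.$$
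This projection has rank $h\ge n/L^2$. By Fact 4(a), it satisfies the hypothesis of Lemma 5 except with probability $n^{-5}$. We assume that it does, and we condition $\mathbf u$ on the event in Fact 4(b). These two steps cost $O(n^{-5})$ in total variation.

*Expanding the likelihood ratio.* Let $\mathbb P_0$ be the law under which the coins are independent with means given by $\mathbf X^0$. For a coin $c$ with value $\xi_c$ on the pair $e(c)$, put
$$\psi_c=\frac{\xi_c}{1+\xi_c\mathbf X^0_{e(c)}}.$$
Under $\mathbb P_0$, these variables are independent with mean zero. Since $\|\mathbf X^0-\frac12\mathbf I\|\le\frac12$, the off-diagonal entries of $\mathbf X^0$ have magnitude at most $\frac12$. Hence $|\psi_c|\le2$.

Given $\theta$ and $\mathbf u$, the likelihood ratio of coin $c$ with respect to $\mathbb P_0$ is $1+\theta u_{e(c)}\psi_c$. The probability of a transcript is the product of the probabilities of the coin values in it. So if $S$ is the set of coins read and $\theta\sim\mu$, the likelihood ratio of the transcript is
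$$\mathbb E_{\theta,\mathbf u}\prod_{c\in S}\big(1+\theta u_{e(c)}\psi_c\big)=\sum_{j\ge0}M_j(\mu)\,Z^{(j)},$$
where
$$Z^{(j)}=\sum_{F\subseteq S,\ |F|=j}w_F\psi^F,\qquad w_F=\mathbb E_{\mathbf u}\prod_{c\in F}u_{e(c)}.$$
The same formula holds for $\nu$. The terms with $j\le m$ agree, and all moments lie in $[0,1]$. The total variation distance is therefore at most
$$\sum_{j>m}\mathbb E_0|Z^{(j)}|.\tag{4.2}$$

*Bounding each degree.* Every possible $S$ consists of the coins on some set $\mathcal E$ of $Q$ pairs. Let $\mathbf v$ be an independent copy of $\mathbf u$. Allowing repeated coins only adds nonnegative terms, so
$$\begin{aligned}
\sum_{F\subseteq S,\ |F|=j}w_F^2
&\le\frac1{j!}\sum_{c_1,\dots,c_j\in S}\Big(\mathbb E_{\mathbf u}\prod_{l=1}^ju_{e(c_l)}\Big)^2\\
&=\frac{K^j}{j!}\,\mathbb E_{\mathbf u,\mathbf v}\Big(\sum_{e\in\mathcal E}u_ev_e\Big)^j\\
&\le\Big(\frac{CKL\sqrt Q}{h^2}\Big)^j&&\text{by Lemma 5 and }j!\ge(j/e)^j\\
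&\le\Big(\frac{CL^9\sqrt Q}{n}\Big)^j.
\end{aligned}$$
There are at most $n^4$ coins. Lemma 4, applied to the variables $\psi_c/2$, gives $\mathbb E_0|Z^{(j)}|\le\eta^j$, where
$$\eta=CL^{11/2}\Big(\frac Q{n^2}\Big)^{1/4}\le\frac C{\sqrt L}\,n^{-1/(m+1)}.$$
For large $n$ we have $C/\sqrt L\le1/2$. Since $m\ge1$, the sum (4.2) is at most $2\eta^{m+1}=O(1/(nL))$. Summing over the $r\le n$ hybrid steps gives total variation $O(1/L)$. □

# Chapter 5. Spectrum Estimation

## 5.1 Continuous Spectral Statistics

We now combine the upper and lower bounds. In this section, implied constants may depend on $\Phi$, $\epsilon$, and $d$.

**Theorem 7.** *Fix a continuous statistic $\Phi$, an accuracy $\epsilon>0$, and an integer $d\ge2$. Consider the problem of estimating $\Phi(s_{\mathbf A})$ to within $\epsilon$.*

*(a) If $\epsilon>\omega_d(\Phi)$, then $O(n^{2-4/d}\log^6n)$ queries suffice on flat matrices, and $O(n^{2-2/d})$ queries suffice on $\mathcal M_n$. If also $d\le4$, then $O(n\log^2n)$ queries suffice on $\mathcal M_n$.*

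*(b) If $\epsilon<\omega_{d-1}(\Phi)$, then $\Omega(n^{2-4/d}/\log^{24}n)$ queries are necessary, even on flat matrices. In addition, $\Omega(n)$ queries are necessary on $\mathcal M_n$.*

*Proof.* For (a), compactness gives a $\delta>0$ such that $|\Phi(\mu)-\Phi(\nu)|\le2\epsilon$ whenever the first $d$ moments of $\mu$ and $\nu$ agree to within $2\delta$. Otherwise, a limit of counterexamples would contradict $\epsilon>\omega_d(\Phi)$.

Estimate the first $d$ moments to within $\delta$, using Theorem 2 or Theorem 3. Consider all distributions whose moments are within $\delta$ of the estimates, and return the midpoint of the range of $\Phi$ over them. This range contains $\Phi(s_{\mathbf A})$ and has length at most $2\epsilon$.

For (b), choose $\mu,\nu$ with the same first $d-1$ moments and $|\Phi(\mu)-\Phi(\nu)|>2\epsilon$. By Theorem 6(a) and continuity, an $\epsilon$-accurate algorithm distinguishes $\mathbf A_\mu$ from $\mathbf A_\nu$ with advantage $1/3-o(1)$. Theorem 6(b) with $m=d-1$ gives the first bound.

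For the second bound, let $b$ be a large fixed power of two. Average the quantile function of $\mu$ over $b$ equal intervals. This gives $b$ numbers with mean $M_1(\mu)$, whose empirical distribution is within $1/b$ of $\mu$. Conjugating their diagonal matrix by a normalized Hadamard matrix gives a $b\times b$ block with constant diagonal $M_1(\mu)$.

Form a block diagonal matrix from $\lfloor n/b\rfloor$ copies, pad the diagonal with $M_1(\mu)$, and permute the indices at random. Do the same for $\nu$, using the same permutation. For large $b$ and $n$, the two values of $\Phi$ differ by more than $2\epsilon$.

Now consider the $Q$ queries that an algorithm makes on the input $M_1(\mu)\mathbf I$. The probability that some off-diagonal query falls inside a block is at most $Qb/n$. If none does, the algorithm behaves identically on both inputs. Hence $Q\ge n/(3b)$. □

By Fact 1(a), $\omega_m(\Phi)$ decreases to zero. Theorem 7 therefore covers every $\epsilon<\omega_1(\Phi)$ other than the values $\omega_m(\Phi)$ themselves, and it yields Table 1.1. For $\epsilon>\omega_1(\Phi)$, the proof of (a) shows that $O(1)$ random diagonal entries suffice.

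## 5.2 Spectral Density Estimation

We next estimate the whole distribution of eigenvalues. Here $\epsilon$ may depend on $n$. Table 5.1 compares the result with earlier work.

| Result | Setting | Cost |
|---|---|---|
| [CKSV18] | Normalized adjacency matrices, random walks | $2^{O(1/\epsilon)}$ steps |
| [BKM22] | Normalized adjacency matrices, neighbor sampling | $n\cdot\operatorname{poly}(1/\epsilon)$ time |
| Matrix-vector methods | All of $\mathcal M_n$ | $\Theta(n^2)$ entries |
| This work | All of $\mathcal M_n$, entry queries | $n^{2-\Theta(\epsilon)}$ entries, necessary and sufficient |

Table 5.1: Estimating $s_{\mathbf A}$ to small Wasserstein error $\epsilon$, ignoring polylogarithmic factors.

**Theorem 8.** *There are absolute constants $\epsilon_0,c,C>0$ such that the following hold for all $\epsilon\in(0,\epsilon_0]$.*

*(a) For $\mathbf A\in\mathcal M_n$, one can compute a distribution $\widehat s$ with $W_1(\widehat s,s_{\mathbf A})\le\epsilon$ with probability at least $0.9$. This takes $O(n^{2-c\epsilon}/\epsilon^2)$ queries and $O(n^{2-c\epsilon}/\epsilon^2)+2^{O(1/\epsilon)}$ arithmetic operations in expectation.*

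*(b) Any algorithm achieving this error with probability $2/3$ makes $\Omega(n^{2-C\epsilon}/\log^{24}n)$ queries, even on flat matrices.*

*Proof.* For (a), let $m=\lceil C'/\epsilon\rceil$ for a large absolute constant $C'$, and let $\delta=4^{-m}$. If $\delta^2n\ge80^m$, Theorem 2(a) estimates the first $m$ moments to within $\delta$ at cost $O(m^2n^{2-2/m})$. Otherwise $n\le2^{O(m)}$, so $n^2=O(n^{2-2/m})$. In that case we read the matrix and compute the moments exactly in $2^{O(m)}$ operations.

Next, solve a linear program of size $2^{O(m)}$ to find a distribution $\widehat s$ on the multiples of $\delta/m$ in $[0,1]$ whose moments are within $2\delta$ of the estimates. Rounding $s_{\mathbf A}$ to this grid shows that the program is feasible. By Fact 1(a),
$$W_1(\widehat s,s_{\mathbf A})\le C/m+3C\sqrt m\,(3/4)^m=O(1/m),$$
which is at most $\epsilon$ when $C'$ is large.

For (b), first suppose $\epsilon\ge1/\log n$. Let $k$ be the largest even integer at most $1/(16\epsilon)$. Fact 1(b) gives $\mu,\nu$ with $k-2$ matching moments and $W_1(\mu,\nu)>4\epsilon$. The error in Theorem 6(a) is $o(\epsilon)$, so the algorithm distinguishes $\mathbf A_\mu$ from $\mathbf A_\nu$. By Theorem 6(b), it makes more than $n^{2-4/(k-1)}/\log^{24}n$ queries, and $4/(k-1)=O(\epsilon)$.

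If $\epsilon<1/\log n$, the bound for accuracy $1/\log n$ already gives $\Omega(n^2/\log^{24}n)$. □

## 5.3 Log-Determinant Approximation

Finally, we return to the example of Chapter 1.

**Theorem 9.** *Fix $\kappa\ge2$ and $\epsilon\in(0,1/16]$, and let $\Gamma=\sqrt\kappa\log(1/\epsilon)$. For matrices with $\mathbf I\preceq\mathbf A\preceq\kappa\mathbf I$, one can estimate $\log\det\mathbf A$ to within $\epsilon n$ using $O(n^{2-1/\Gamma})$ queries. If $\Gamma>50$, then $\Omega(n^{2-100/\Gamma})$ queries are necessary. The implied constants may depend on $\kappa$ and $\epsilon$.*

*Proof.* We apply Theorem 7 and Fact 2 to the matrix $(\mathbf A-\mathbf I)/(\kappa-1)$ and the function $f(x)=\log(1+(\kappa-1)x)$.

Let $\zeta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Since $\kappa\ge2$, we have $e^{-3/\sqrt\kappa}\le\zeta\le e^{-2/\sqrt\kappa}$. With $x=(1-\cos\varphi)/2$, the quantity $1+(\kappa-1)x$ is a constant multiple of $|1-\zeta e^{i\varphi}|^2$. Hence
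$$f(x)=\text{const}-2\sum_{j\ge1}\frac{\zeta^j}{j}\cos j\varphi.$$

For the upper bound, truncate at $d=\lceil\Gamma\rceil\ge\sqrt\kappa$. This gives
$$E_d(f)\le\frac{2\zeta^{d+1}}{(d+1)(1-\zeta)}\le\zeta^{d+1}<\epsilon.$$
Since $d\le2\Gamma$, Theorem 7(a) gives $O(n^{2-1/\Gamma})$ queries.

For the lower bound, let $\mathcal V_m$ be the de la Vallée Poussin operator, which averages the Fourier partial sums of orders $m,\dots,2m-1$. It fixes trigonometric polynomials of degree $m$ and has norm at most $3$ in the uniform norm [DL93]. Thus $\|f-\mathcal V_mf\|_\infty\le4E_m(f)$. All terms of $f-\mathcal V_mf$ have the same sign at $\varphi=0$, so
$$4E_m(f)\ge2\sum_{j=2m}^{4m}\frac{\zeta^j}j\ge\zeta^{4m}.$$
Take $m=\lceil\Gamma/24\rceil-1\ge1$. Then $\zeta^{4m}>\sqrt\epsilon$, so $E_m(f)>\sqrt\epsilon/4\ge\epsilon$. Theorem 7(b) with $d=m+1\ge\Gamma/24$ gives $\Omega(n^{2-96/\Gamma}/\log^{24}n)$ queries, which implies the claim. □

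# Chapter 6. Discussion

On flat matrices, entry queries reveal the bulk of the spectrum one moment at a time. The $d$th moment becomes available at about $n^{2-4/d}$ queries. Between consecutive thresholds, further queries do not improve the limiting worst-case error of any continuous statistic, and adaptivity saves at most polylogarithmic factors.

On general matrices in $\mathcal M_n$, adaptivity does help: it reduces the cost of the fourth moment from $n^{3/2}$ to $\widetilde O(n)$. The saving in the exponent relative to $n^2$ is still $\Theta(1/d)$, which is enough to give the rate $n^{2-\Theta(\epsilon)}$ for spectral density estimation.

## 6.1 Open Questions

The main question left open is whether $n^{2-4/d+o(1)}$ adaptive queries suffice for the $d$th moment of every matrix in $\mathcal M_n$ when $d\ge5$. The first unresolved case lies between $n^{6/5}$ and $n^{8/5}$.

A second question concerns running time. Theorem 2(b) has the optimal query exponent, but it multiplies the sampled submatrices. We do not know whether its arithmetic cost can be made to match its query cost.

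Finally, we have not optimized the logarithmic factors in Theorem 6. Removing them would decide whether spectral density estimation requires $\Omega(n^2)$ queries at accuracy $\epsilon=O(1/\log n)$.

# Bibliography

[AKO11] A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. FOCS, 2011.

[BCJ20] A. Bakshi, N. Chepurko, and R. Jayaram. Testing positive semi-definiteness via random submatrices. FOCS, 2020.

[BDD+22] R. Bhattacharjee, G. Dexter, P. Drineas, C. Musco, and A. Ray. Sublinear time eigenvalue approximation via random sampling. arXiv:2109.07647.

[BEMT26] R. Bhattacharjee, E. N. Epperly, C. Musco, and A. Tian. Fast length-squared sampling for positive-semidefinite matrices. arXiv:2608.12503.

[BKM22] V. Braverman, A. Krishnan, and C. Musco. Sublinear time spectral density estimation. STOC, 2022.

[BLWZ19] M.-F. Balcan, Y. Li, D. P. Woodruff, and H. Zhang. Testing matrix rank, optimally. SODA, 2019.

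[Bur88] D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque*, 157–158, 1988.

[CKSV18] D. Cohen-Steiner, W. Kong, C. Sohler, and G. Valiant. Approximating the spectrum of a graph. KDD, 2018.

[DEM26] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[DL93] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[FKV04] A. Frieze, R. Kannan, and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *Journal of the ACM*, 51(6), 2004.

[FOW26] M. Fanizza, R. O'Donnell, and C. Wadhwa. Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.

[GTW21] U. Girish, A. Tal, and K. Wu. Fourier growth of parity decision trees. CCC, 2021.

[Jan97] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[KO19] A. Khetan and S. Oh. Spectrum estimation from a few entries. *Journal of Machine Learning Research*, 20, 2019.

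[KV17] W. Kong and G. Valiant. Spectrum estimation from samples. *Annals of Statistics*, 45(5), 2017. arXiv:1602.00061.

[KWB19] D. Kunisky, A. S. Wein, and A. S. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

[LNS99] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

[LNW14] Y. Li, H. L. Nguyen, and D. P. Woodruff. On sketching matrix norms and the top singular vector. SODA, 2014.

[MMS+26] C. Musco, C. Musco, R. Shah, J. Urschel, and N. West. Spectral density estimation for normal matrices. arXiv:2605.31430.

[SSW21] A. A. Sherstov, A. A. Storozhenko, and P. Wu. An optimal separation of randomized and quantum query complexity. STOC, 2021.

[SW24] W. Swartworth and D. P. Woodruff. Tight sampling bounds for eigenvalue approximation. arXiv:2411.03227.

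[Tal20] A. Tal. Towards optimal separations between quantum and randomized query complexities. FOCS, 2020.

[Tia26] A. Tian. *Fast Length-Squared Sampling for Positive-Semidefinite Matrix Approximation*. Bachelor's thesis, University of Massachusetts Amherst, 2026.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[WY16] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62(6), 2016.

[Yan26] L. F. Yang. Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247.
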